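# On the Limits of Block Majorization-Minimization in Sparse Blind Deconvolution: Every Polynomial Is a Local Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Majorization-Minimization (MM) is a standard way of solving sparse blind deconvolution with a unit-norm kernel of length $N$ and an $\ell_1$-penalized signal of length $M$. Lopez and Riba use this problem to illustrate their analysis of block MM on the Grassmann manifold, which asserts that the limit is locally optimal and leaves the rate open. We prove that, for suitably chosen observations, the cost is locally universal. Every real polynomial in $n$ variables computable with $s$ multiplications is exactly the cost near some point, up to positive scaling, an additive constant and terms that grow in the remaining coordinates, with $N=O(n+s)$ and $M=O(N^3)$. Hence block MM can converge from an open set to a point that is not locally optimal, and testing local optimality is co-NP-hard. For descent methods such as prox-linear block MM, we also show that the worst-case error after $k$ iterations is of order $k^{-1/p}$ with $p=M^{\Theta(N)}$, provided that $N$ is large and $M\ge N^4$. The slow limits are strict local minimizers, which we do not claim to be global.

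## I. Introduction

The block Majorization-Minimization (MM) framework minimizes a cost by cycling through blocks of variables and minimizing a tight upper bound in each of them [1]. Lopez and Riba [2] studied the case in which one block lies in the Grassmann manifold. Their theorem asserts convergence to a stationary point, their corollary adds that this point is locally optimal, and the convergence rate is left for future work. Their worked application is sparse blind deconvolution [3], [4]. One may hope that this highly structured problem admits better guarantees than a general cost does.

Several positive results are known. Riemannian block MM reaches $\epsilon$-stationarity in $\widetilde O(\epsilon^{-2})$ iterations under smoothness assumptions [5]. For semialgebraic costs, prox-linear block updates converge at a rate governed by a Łojasiewicz exponent [6], and such exponents have recently been computed for matrix factorizations [7], [8]. For random sparse signals and incoherent kernels, an approximation of the deconvolution cost has a benign landscape in a region of the sphere [9]. Slow convergence is reported in [4] for ill-conditioned kernels.

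On the negative side, testing local optimality is co-NP-hard for general quartic polynomials [10], and Łojasiewicz exponents of general polynomials can be exponentially bad [11], [12]. Those constructions are free to choose the coefficients of the cost. In deconvolution the quartic term, the penalty and the constraint are fixed, and only the observation can be chosen. To our knowledge, no comparable lower bound has been published for this cost.

The main goal of this paper is to show that choosing the observation is enough. Theorem 1 realizes any polynomial as an exact local model of the cost, in the spirit of Mnëv's universality theorem [13]. Theorem 2 determines the worst-case rate exponent, up to a constant factor in its logarithm, for large $N$ and $M\ge N^4$. Corollary 1 and a four-sample example show that the local optimality claim of [2] fails on its own application. The lower bounds use specially designed observations and concern neighborhoods of an impulse kernel, so they do not conflict with guarantees for random data.

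## II. Mathematical Preliminaries and Definitions

The letters $c$ and $C$ denote positive constants that may change from line to line. Those in bounds relating $N$, $M$, $n$, $s$ and $p$ are absolute. We write $F\asymp F'$ if $cF'\le F\le CF'$.

### A. The deconvolution cost

For $2\le N\le M$, $\mathbf y\in\mathbb R^M$ and $\lambda>0$, the cost in [2, Example 1] is
$$
f(\mathbf a,\mathbf x)=\|\mathbf y-\mathbf a\circledast\mathbf x\|^2+\lambda\|\mathbf x\|_1,\qquad \mathbf a\in\mathbb R^N,\ \|\mathbf a\|=1,\ \mathbf x\in\mathbb R^M, \tag{1}
$$
where $\circledast$ is circular convolution with the zero-padded kernel. The marginal cost $\varphi(\mathbf a)=\min_{\mathbf x}f(\mathbf a,\mathbf x)$ is even, so it is a function on $\mathrm{Gr}(N,1)$. As in [3], [4], we work on the sphere, which is locally isometric to $\mathrm{Gr}(N,1)$.

By rescaling $\mathbf y$ and $\mathbf x$, we take $\lambda=2$. We may index the kernel by any *window* of $N$ consecutive integers containing $0$, since this only shifts $\mathbf x$. The unit impulse at $0$ is $\boldsymbol\delta$. For $\mathbf X=(\mathbf a,\mathbf x)$, we denote by $|\partial f|(\mathbf X)$ the least norm of a subgradient, with the $\mathbf a$-component projected on the tangent space. Its zeros are the stationary points.

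**Lemma 1.** *Suppose that no entry of $\mathbf y$ has modulus $1$. Let $\mathcal S=\{i:|y_i|>1\}$ and $\boldsymbol\sigma=\operatorname{sign}\mathbf y_{\mathcal S}$. Let $\mathbf X^*=(\boldsymbol\delta,\mathbf x^*)$, where $\mathbf x^*$ equals $\mathbf y_{\mathcal S}-\boldsymbol\sigma$ on $\mathcal S$ and vanishes elsewhere. Let the columns of $\mathbf A$ be the shifts of $\mathbf a$ by the elements of $\mathcal S$, and put $\mathbf G=\mathbf A^T\mathbf A$, $\mathbf b=\mathbf A^T\mathbf y-\boldsymbol\sigma$ and $\boldsymbol\zeta=\mathbf x_{\mathcal S^c}$. Then, near $\mathbf X^*$,*
$$
f=\varphi(\mathbf a)+\|\mathbf G^{1/2}(\mathbf x_{\mathcal S}-\mathbf G^{-1}\mathbf b)\|^2+\Omega,\qquad \varphi=\|\mathbf y\|^2-\mathbf b^T\mathbf G^{-1}\mathbf b, \tag{2}
$$
*with $\Omega\asymp\|\boldsymbol\zeta\|_1$. Where $\boldsymbol\zeta\ne\mathbf 0$, we have $|\partial f|\ge c$. Where $\boldsymbol\zeta=\mathbf 0$, $|\partial f|$ is the norm of the gradient of $f|_{\boldsymbol\zeta=\mathbf 0}$.*

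*Proof.* For $\boldsymbol\zeta=\mathbf 0$ the penalty is $2\boldsymbol\sigma^T\mathbf x_{\mathcal S}$, and we complete the square, noting that $\mathbf G(\boldsymbol\delta)=\mathbf I$. For $i\notin\mathcal S$, the derivative of the squared error with respect to $x_i$ is $-2y_i$ at $\mathbf X^*$, so its modulus is at most $2-c$ nearby. This gives the claims on $\Omega$ and $|\partial f|$. By convexity, the local minimum in $\mathbf x$ is global. ∎

### B. Descent methods

A *descent method* is a rule whose iterates satisfy the following conditions, uniformly over initializations in a sublevel set. We take that set to contain a neighborhood of the point under study.

- **(H1)** $f(\mathbf X_k)-f(\mathbf X_{k+1})\ge c\|\mathbf X_{k+1}-\mathbf X_k\|^2$.
- **(H2)** $|\partial f|(\mathbf X_{k+1})\le C\|\mathbf X_{k+1}-\mathbf X_k\|$.
- **(H3)** Every neighborhood $\mathcal N$ of a stationary point contains a neighborhood $\mathcal N'$ of that point such that $\mathbf X_k\in\mathcal N'$ implies $\mathbf X_{k+1}\in\mathcal N$.

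One example is prox-linear block MM [6], whose majorants linearize the squared error in one block and add a large multiple of the squared distance to the current iterate. Another is the alternation of proximal and Riemannian gradient steps of [4], with step sizes that are small and bounded away from zero. In both cases, (H1) and (H2) are the usual consequences of a Lipschitz gradient on a compact set. Condition (H3) holds because the updates are continuous and fix stationary points.

### C. Known results

*1) Splitting lemma.* Let $g(\mathbf t,\mathbf v)$ be analytic near $\mathbf 0$, with $\nabla_{\mathbf v}g(\mathbf 0)=\mathbf 0$ and $\nabla^2_{\mathbf v}g(\mathbf 0)\succ0$. Then there is an analytic chart $(\mathbf t,\boldsymbol\xi)$ in which $g=g_0(\mathbf t)+\|\boldsymbol\xi\|^2$. Here $g_0(\mathbf t)$ is the value of $g(\mathbf t,\cdot)$ at its unique critical point near $\mathbf 0$.

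*2) Effective gradient inequality* [12]. Let $g$ be a polynomial of degree $d\ge2$ in $n$ variables, with $g(\mathbf 0)=0$ and $\nabla g(\mathbf 0)=\mathbf 0$. Then $\|\nabla g\|\ge c|g|^{1-1/p}$ near $\mathbf 0$, for $p=d(3d-3)^{n-1}$.

*3) Rates* [14], [15]. Let a sequence satisfy (H1) and (H2) and have a cluster point $\mathbf X^*$. Suppose that $|\partial f|\ge c|f-f(\mathbf X^*)|^{1-1/p}$ near $\mathbf X^*$, with $p>2$. Then $\mathbf X^*$ is stationary and $\|\mathbf X_k-\mathbf X^*\|=O(k^{-1/(p-2)})$.

## III. Local Universality of the Deconvolution Cost

Consider a polynomial $P(\mathbf t)$, $\mathbf t\in\mathbb R^n$. We say that it is *computable with $s$ multiplications* if it is an affine function $\hat P(\mathbf t,\boldsymbol\gamma)$ of the inputs and of *gates*
$$
\gamma_k=\alpha_k\beta_k,\qquad k=1,\dots,s,
$$
where $\alpha_k$ and $\beta_k$ are linear forms in $\mathbf t,\gamma_1,\dots,\gamma_{k-1}$. Allowing affine factors gives the same notion, since their constant terms can be split off.

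**Theorem 1.** *Let $P:\mathbb R^n\to\mathbb R$ be computable with $s\ge1$ multiplications, with $P(\mathbf 0)=0$. Let $N\ge C(n+s)$ and $M\ge CN^3$. Then there are $\tau>0$, an observation $\mathbf y$ as in Lemma 1, and an analytic chart $(\mathbf t,\boldsymbol\xi,\boldsymbol\zeta)$ centered at $\mathbf X^*$ in which*
$$
f-f(\mathbf X^*)=\tau P(\mathbf t)+\|\boldsymbol\xi\|^2+\Omega,\qquad \Omega\asymp\|\boldsymbol\zeta\|_1. \tag{3}
$$
*In particular, the stationary points (respectively, local minimizers) of $f$ near $\mathbf X^*$ are exactly the points $(\mathbf t,\mathbf 0,\mathbf 0)$ at which $\mathbf t$ is a critical point (respectively, local minimizer) of $P$.*

The proof has three parts. We first define a manifold of kernels whose autocorrelations carry out prescribed multiplications. We then build an observation that penalizes the distance to this manifold. Finally, we make the cost equal to $\tau P$ on the manifold, with vanishing transverse derivatives.

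### A. A manifold of kernels

Fix $\varepsilon=1/200$ and $L=\varepsilon^{-2}$. Define the integer $R$ by $(2R+1)L\le N<(2R+2)L$, and use the window $\{-RL,\dots,N-RL-1\}$. The *pulse* $\boldsymbol\pi_i$ is the unit vector equal to $\varepsilon$ on the samples $iL,\dots,(i+1)L-1$. Pulses will allow large correlations with the kernel while individual samples stay below the threshold of Lemma 1. We identify vectors with linear forms in $\mathbf a$, and write $S^d$ for the shift by $d$ samples.

A *design* consists of integers $n$ and $K$, a set $J_0\subseteq\{0,\dots,2K-2\}$, and linear forms $u_i,v_i$ ($0\le i<K$) in variables $t_1,\dots,t_n$ and $\theta_j$ ($j\in J_0$).

We add one variable $\theta_*$, so that there are $\nu=n+|J_0|+1$ in total. Let $c_0,\dots,c_{H-1}$ list these $\nu$ variables, the $2K$ forms, and $\varepsilon\theta_*$. Extend the design by
$$
u_{2K+i}=c_i,\qquad v_{2K+i}=c_{H-1-i}\qquad(0\le i<H),
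$$
with all other $u_i,v_i$ equal to zero. Put $j_*=4K+H-1$ and $J=J_0\cup\{j_*\}$, and abbreviate the subscript $j_*$ to $*$. We assume $R\ge j_*+\nu+2$, which holds if $N\ge C(n+K)$.

The $\nu$ variables are read from the kernel as $\langle\boldsymbol\pi_1,\mathbf a\rangle,\dots,\langle\boldsymbol\pi_\nu,\mathbf a\rangle$. The formula
$$
\bar{\mathbf a}=a_0\boldsymbol\delta+\sum_{i=1}^{\nu}\langle\boldsymbol\pi_i,\mathbf a\rangle\boldsymbol\pi_i+\sum_i\big(u_i\boldsymbol\pi_{R-i}+v_i\boldsymbol\pi_{-R+i}\big)
$$
then defines a linear projection $\mathbf a\mapsto\bar{\mathbf a}$ onto a subspace $\mathcal V$. For $j\in J$, set
$$
d_j=(2R-j)L,\qquad \rho_j=\langle\mathbf a,S^{d_j}\mathbf a\rangle,\qquad z_j=\tfrac23\varepsilon\theta_j,\qquad r_j=\rho_j-z_j .
$$
Also set $e=a_0+\varepsilon\theta_*$ and $\eta=e-1$.

We call the samples $0,\dots,(\nu+1)L-1$ the *core*. Since $d_j\ge(R+\nu+2)L$, the window shifted by $\pm d_j$ misses the core, and the window shifted by $\pm2d_j$ misses the original window. In particular, $\rho_j$ vanishes to second order at $\boldsymbol\delta$, and
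$$
\rho_j(\bar{\mathbf a})=\sum_{i+k=j}u_iv_k. \tag{4}
$$
For $j\in J_0$, only the original forms occur in (4).

It follows that $(\mathbf t,\mathbf r,\mathbf a-\bar{\mathbf a})$ is an analytic chart of the sphere centered at $\boldsymbol\delta$. Our manifold is
$$
\mathcal M=\{\mathbf r=\mathbf 0,\ \mathbf a=\bar{\mathbf a}\}.
$$

The extra index $j_*$ forces $e=1$ on $\mathcal M$. Indeed, on $\mathcal V$ we have $\rho_*=\sum_i c_i^2$, and therefore
$$
\|\mathbf a\|^2=a_0^2-\varepsilon^2\theta_*^2+3\rho_*=e^2-3z_*e+3\rho_* .
$$
For unit vectors this reads $3r_*=-\eta(2+\eta-3z_*)$. Hence $\eta=0$ on $\mathcal M$ near $\boldsymbol\delta$.

For analytic functions on the sphere near $\boldsymbol\delta$, we write $g\equiv g'$ if $g-g'$ and its differential vanish on $\mathcal M$. If $\psi\equiv0$, then $[\psi]$ denotes its quadratic Taylor term at $\boldsymbol\delta$. To compute it, we use that the linear parts of $r_j$ and $\eta$ are $-z_j$ and $\eta_1:=\frac32z_*$, respectively.

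### B. Construction of the observation

Let $\mathbf T$ be the adjacency matrix of a path. For $m$ vertices, its eigenvalues are $\omega_l=2\cos\frac{l\pi}{m+1}$, $1\le l\le m$, with spectral projectors $\boldsymbol\Pi_l$.

**Lemma 2.** *Fix a design, an integer $m\ge2$ and $M\ge Cm^2N^3$. Let*
$$
h=Q_0(\mathbf a)+\sum_{j\in J_0}\sum_{l=1}^m\frac{Q_{jl}(a_0,\mathbf t,\boldsymbol\theta)}{1+\omega_l\rho_j}, \tag{5}
$$
*where $Q_0$ is a polynomial of degree at most two and the $Q_{jl}$ are quadratic forms. There is a function $\psi\equiv0$ with*
$$
[\psi]\ge\sum_{j\in J}z_j^2+\tfrac14\operatorname{dist}(\cdot,\mathcal V)^2 \tag{6}
$$
*such that, for every sufficiently small $\tau>0$, some $\mathbf y$ as in Lemma 1 gives $\varphi=\mathrm{const}+\tau h+\psi$ near $\boldsymbol\delta$.*

The right-hand side of (6) is positive definite on the tangent vectors with $\mathbf t=\mathbf 0$.

*Proof.* We say that a function has *slope* $\alpha$ and *curvature at least* $Q$ if it equals $\mathrm{const}+\alpha\eta+\psi'$ with $\psi'\equiv0$ and $[\psi']\ge Q$.

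*Step 1: Packets.* A *packet* with $m'$ spikes and index $j$ is a signal on the union of the windows shifted by $d_j,\dots,m'd_j$. Its entries at these $m'$ positions, the spikes, have modulus greater than $1$, and its other entries have modulus less than $1$. Its Gram matrix is $\mathbf G=\mathbf I+\rho_j\mathbf T$. If $m'=1$, then $\mathbf T=0$ and no index is needed.

The observation will be a concatenation of packets on disjoint intervals, followed by zeros. By (2), their contributions to $\varphi$ add up.

Given vectors $\mathbf w_1,\dots,\mathbf w_{K'}$ with $\|\mathbf w_k\|_\infty\le\frac12$, form the *family* of $4K'$ signals
$$
\sum_{i=1}^{m'}S^{id_j}\big(2\sigma_i\,e+(\mathbf T\boldsymbol\sigma)_i\,z_j\big)\pm\mathbf w_k ,
$$
where $\boldsymbol\sigma$ is $(1,1,1,\dots)$ or $(1,-1,1,\dots)$. The sum equals $2\sigma_i$ at the spikes and has modulus at most $4\varepsilon^2$ elsewhere. These signals are therefore packets with signs $\boldsymbol\sigma$.

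Since $e$ and $z_j$ are supported in the core,
$$
\mathbf b=\mathbf G\boldsymbol\sigma+\boldsymbol\Delta\pm\mathbf A^T\mathbf w_k,\qquad\boldsymbol\Delta=2\eta\boldsymbol\sigma-r_j\mathbf T\boldsymbol\sigma .
$$
In the sum of $-\mathbf b^T\mathbf G^{-1}\mathbf b$ over the family, the terms odd in $\mathbf w_k$ cancel. So do the multiples of $\boldsymbol\sigma^T\mathbf T\boldsymbol\sigma=\pm2(m'-1)$. With $\mathbf W=\sum_k\mathbf w_k\mathbf w_k^T$, the family contributes
$$
\mathrm{const}-4K'\big(4m'\eta+\operatorname{avg}_{\boldsymbol\sigma}\boldsymbol\Delta^T\mathbf G^{-1}\boldsymbol\Delta\big)-4\operatorname{tr}(\mathbf G^{-1}\mathbf A^T\mathbf W\mathbf A). \tag{7}
$$
We have $\|\mathbf T\boldsymbol\sigma\|^2\le4m'$. Thus, apart from the trace, each spike accounts for
$$
\text{slope }-4,\qquad\text{curvature at least }-4(\eta_1^2+z_j^2), \tag{8}
$$
with $z_j$ omitted if $m'=1$.

*Step 2: Packets that produce $h$.* Let $\mathbf E$ be a symmetric matrix on the samples of a packet, with $\|\mathbf E\|\le\frac18$. Then $\mathbf W=\frac18\mathbf I-\mathbf E$ is a sum of $m'N$ matrices $\mathbf w_k\mathbf w_k^T$ with $\|\mathbf w_k\|\le\frac12$. The last term of (7) becomes $\mathrm{const}+4\operatorname{tr}(\mathbf G^{-1}\mathbf A^T\mathbf E\mathbf A)$.

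For each $j\in J_0$, use such a family with $m$ spikes per packet and
$$
\mathbf E=\frac\tau4\sum_l\boldsymbol\Pi_l\otimes Q_{jl},
$$
acting on the $m$ shifted copies of $\operatorname{span}(\boldsymbol\delta,\boldsymbol\pi_1,\dots,\boldsymbol\pi_\nu)$. Each core meets only its own window, so $4\mathbf A^T\mathbf E\mathbf A=\tau\sum_lQ_{jl}(a_0,\mathbf t,\boldsymbol\theta)\boldsymbol\Pi_l$. This produces $\tau$ times the $j$-th sum in (5).

Next, let $\ell$ be $\tau/2$ times the linear part of $Q_0$. The one-spike packet $2e+\ell$ contributes
$$
\mathrm{const}-4\eta-4\eta^2+2\ell-(4e\ell+\ell^2).
$$
Add also a one-spike family in which $4\mathbf a^T\mathbf E\mathbf a$ equals $\tau$ times the quadratic part of $Q_0$, plus $4e\ell+\ell^2+\frac14\operatorname{dist}(\mathbf a,\mathcal V)^2$. All the size conditions hold for small $\tau$.

Together, these packets contribute $\tau h+\frac14\operatorname{dist}(\mathbf a,\mathcal V)^2$, plus terms described by (8) that do not depend on $\tau$, apart from a constant. We call their spikes *weak*. There are $O(m^2N^2)$ of them.

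*Step 3: Packets with positive curvature.* Fix a rational $\chi\in(13,14)$ such that
$$
\kappa:=\frac{\chi^2+\chi+6}{200}\in\Big[1-4\varepsilon^2,\ \frac1{1+3\varepsilon^2}\Big].
$$
Take $j\in J$ and $m'=2$. Any two shifts by $d_j$ or $2d_j$ of the vectors $\boldsymbol\delta$ and $\boldsymbol\pi_i$ ($1\le|i|\le R$) are equal or have disjoint supports. Let $\boldsymbol\Pi$ be the orthogonal projector on their span, and put
$$
\mathbf e_\pm=\tfrac1{\sqrt2}(S^{d_j}\pm S^{2d_j})(e\pm z_j),\qquad \mathbf W_0=\boldsymbol\Pi-\kappa(\mathbf e_+\mathbf e_+^T+\mathbf e_-\mathbf e_-^T).
$$
The vectors $\mathbf e_\pm$ are orthogonal, with squared norms at most $1+3\varepsilon^2$. Hence $0\preceq\mathbf W_0\preceq\boldsymbol\Pi$.

In the basis of spikes and pulses, $\mathbf W_0$ is the identity except for one rational block of size at most six. Its diagonal entries at the spikes are $1-\kappa\le4\varepsilon^2$. By rational diagonalization and the four-square theorem, this block is a sum of at most $24$ matrices $\mathbf g_l\mathbf g_l^T$ with rational $\mathbf g_l$. Add the remaining pulses to the list, so that $\mathbf W_0=\sum_l\mathbf g_l\mathbf g_l^T$.

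Let $\mathbf w_k=10\sum_lH_{kl}\mathbf g_l$, where $(H_{kl})$ consists of columns of a Sylvester–Hadamard matrix of order $K'=O(N)$. Then $\mathbf W=100K'\mathbf W_0$. By the Cauchy–Schwarz inequality, the entries of $\mathbf w_k$ have modulus at most $20\sqrt{24}\,\varepsilon<\frac12$ at the spikes and at most $10\sqrt{24}\,\varepsilon$ elsewhere. We call the packets of the resulting family *strong*.

The vector $\mathbf A^T\mathbf e_\pm=(e\pm z_j)(1,\pm1)^T/\sqrt2$ lies in the eigenspace of $\mathbf G$ for $1\pm\rho_j$. Consequently, the last term of (7), divided by the number of packets, is
$$
-200+100\operatorname{tr}\big(\mathbf G^{-1}\mathbf A^T(\mathbf I-\boldsymbol\Pi)\mathbf A\big)+200\kappa\Big(e^2+\frac{(z_j-e\rho_j)^2}{1-\rho_j^2}\Big).
$$
This trace is nonnegative, and it is $\equiv0$ because $(\mathbf I-\boldsymbol\Pi)\mathbf A$ vanishes on $\mathcal V$. Moreover, $e^2=1+2\eta+\eta^2$ and $z_j-e\rho_j=-r_j-\eta\rho_j$. Together with (8), each strong packet accounts for
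$$
\text{slope }400\kappa-8,\qquad\text{curvature at least }(200\kappa-8)(\eta_1^2+z_j^2). \tag{9}
$$

*Step 4: Cancellation of the slope.* Repeat the strong families to obtain $B_j\ge1$ packets of each index $j\in J$, and let $B=\sum_jB_j$. We require that:

- $B_j$ is at least the number of weak spikes of index $j$;
- $B$ is at least the total number of weak spikes;
- $B_*\ge B/2$.

This is possible with $B=O(m^2N^2)$. Add one-spike packets $2e$, which also satisfy (8), until there are exactly $B$ weak spikes. Finally, add $B$ one-spike packets $(1+\chi)e$. Each of them contributes $\mathrm{const}-2\chi(1+\chi)\eta-(1+\chi)^2\eta^2$.

The total slope is
$$
B\big(400\kappa-8-4-2\chi(1+\chi)\big)=0 .
$$
The total coefficient of $\eta_1^2$ in the curvature bound is $B\big(200\kappa-12-(1+\chi)^2\big)=-(7+\chi)B$. This term is at least $-48Bz_*^2$.

Since $200\kappa-8\ge191$, the $z_*^2$ terms in (9) add up to at least $95Bz_*^2$, and no weak spike has index $j_*$. For $j\in J_0$, the coefficient of $z_j^2$ is at least $187B_j$. This proves (6). There are $4B$ spikes in all, so the packets occupy at most $4BN=O(m^2N^3)$ samples. ∎

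### C. Proof of Theorem 1

We look for a design and a function $h$ of the form (5), with $m=2$, such that $h\equiv P(\mathbf t)$. Matching values on $\mathcal M$ is not enough, because a transverse derivative would move the minimum off $\mathcal M$. We therefore make the kernel compute the Lagrange multipliers of the gate equations as well.

*Step 1: Multipliers.* As in reverse-mode differentiation [16], define polynomials $\Lambda_s(\mathbf t),\dots,\Lambda_1(\mathbf t)$ by
$$
\Lambda_k=\frac{\partial\hat P}{\partial\gamma_k}+\sum_{l>k}\Lambda_l\Big(\beta_l\frac{\partial\alpha_l}{\partial\gamma_k}+\alpha_l\frac{\partial\beta_l}{\partial\gamma_k}\Big),
$$
evaluated at the true gate values $\boldsymbol\gamma(\mathbf t)$. This takes at most $2s$ further multiplications. For a free vector $\boldsymbol\gamma$,
$$
\hat P(\mathbf t,\boldsymbol\gamma)+\sum_{k=1}^s\Lambda_k(\mathbf t)(\alpha_k\beta_k-\gamma_k)=P(\mathbf t)+O(\|\boldsymbol\gamma-\boldsymbol\gamma(\mathbf t)\|^2), \tag{10}
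$$
because the $\boldsymbol\gamma$-gradient of the left-hand side vanishes at $\boldsymbol\gamma(\mathbf t)$.

Let $\tilde u(Z)$ and $\tilde v(Z)$, of degree less than $s$, interpolate the true values of $\alpha_k$ and $\beta_k$ at $Z=k$, $1\le k\le s$. Subscripts will denote their coefficients. For $0\le j\le2s-2$ and all integers $i$, consider the following polynomials in $\mathbf t$:
$$
\mu_j=\sum_kk^j\Lambda_k,\qquad\mu_j\cdot(\tilde u\tilde v)_j,\qquad\sum_j\mu_j\tilde u_{j-i},\qquad\sum_j\mu_j\tilde v_{j-i}. \tag{11}
$$
Two polynomials in $Z$ of degree $O(s)$ can be multiplied with $O(s)$ multiplications, by evaluation and interpolation [17]. We can thus append $D$ gates, with $s\le D=O(s)$, so that every quantity in (11) is affine in the inputs and gates.

*Step 2: The design.* Take $K=4D$ and $J_0=\{0,\dots,2s-2\}\cup\{6D,\dots,8D-2\}$. Represent the gates by the linear forms
$$
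\gamma_k=\sum_{j=0}^{2s-2}k^jz_j\quad(k\le s),\qquad\gamma_{s+k}=\sum_{j=0}^{2D-2}k^jz_{6D+j}\quad(k\le D).
$$
This turns $\alpha_k$ and $\beta_k$ into linear forms in $(\mathbf t,\boldsymbol\theta)$.

Let $u^{(1)},v^{(1)}$, of degree less than $s$, interpolate the forms $\alpha_k,\beta_k$ at $Z=k$. Let $u^{(2)},v^{(2)}$, of degree less than $D$, interpolate $\alpha_{s+k},\beta_{s+k}$ at $Z=k$. Set
$$
\sum_{i<K}u_iZ^i=u^{(1)}+Z^{3D}u^{(2)},\qquad\sum_{i<K}v_iZ^i=v^{(1)}+Z^{3D}v^{(2)}.
$$
The cross terms in the product of these polynomials have degrees between $3D$ and $5D$, outside $J_0$. Hence (4) gives
$$
\alpha_k\beta_k-\gamma_k=\sum_{j=0}^{2s-2}k^j\big(\rho_j(\bar{\mathbf a})-z_j\big)\qquad(k\le s), \tag{12}
$$
and likewise for the appended gates. By induction, all gates take their true values on $\mathcal M$. In particular, $u^{(1)}=\tilde u$, $v^{(1)}=\tilde v$ and $z_j=(\tilde u\tilde v)_j$ on $\mathcal M$, for $j\le2s-2$.

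*Step 3: Matching $P$ to first order.* We have $\rho_j(\bar{\mathbf a})\equiv\rho_j(\mathbf a)-\langle\nabla\rho_j(\bar{\mathbf a}),\mathbf a-\bar{\mathbf a}\rangle$. Equations (10) and (12) then yield
$$
P(\mathbf t)\equiv\hat P+\sum_{j=0}^{2s-2}\mu_jr_j-\langle\boldsymbol\Gamma,\mathbf a-\bar{\mathbf a}\rangle,\qquad\boldsymbol\Gamma=\sum_{j=0}^{2s-2}\mu_j\nabla\rho_j(\bar{\mathbf a}). \tag{13}
$$
Both $\mu_j$ and $\boldsymbol\Gamma$ multiply functions that vanish on $\mathcal M$. They may therefore be replaced by any analytic functions with the same values on $\mathcal M$.

The vector $\nabla\rho_j(\bar{\mathbf a})$ is the restriction of $(S^{d_j}+S^{-d_j})\bar{\mathbf a}$ to the window. It involves only the forms $u_i,v_i$ with $i\le j+1<3D$. On $\mathcal M$, the nonzero entries of $\boldsymbol\Gamma$ are thus $\varepsilon$ times the last two sums in (11), and they agree with affine functions of $(\mathbf t,\boldsymbol\theta)$. After this replacement, the first and last terms of (13) are polynomials of degree at most two in $\mathbf a$.

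It remains to treat $\mu_jr_j$. Since $e=1$ on $\mathcal M$, the functions $\mu_j$ and $\mu_j(1+z_j)$ agree there with linear forms $\mu_j'$ and $\mu_j''$ in $(a_0,\mathbf t,\boldsymbol\theta)$. Then
$$
\frac{\mu_j''(e+z_j)}{1+\rho_j}=\mu_j''+\frac{\mu_j''}{1+\rho_j}(\eta-r_j)\equiv\mu_j''+\mu_j'\eta-\mu_jr_j .
$$
Solving for $\mu_jr_j$ and substituting in (13) gives $P(\mathbf t)\equiv h$, with $h$ of the form (5). Here we use that $\omega_1=1$ for $m=2$.

*Step 4: The normal form.* Lemma 2 provides an observation with
$$
\varphi=\mathrm{const}+\tau P(\mathbf t)+\big(\psi+\tau(h-P)\big).
$$
The bracket is $\equiv0$. For small $\tau$, its Hessian at $\boldsymbol\delta$ in the coordinates $(\mathbf r,\mathbf a-\bar{\mathbf a})$ is positive definite, by (6). The splitting lemma turns it into a sum of squares of new coordinates and leaves $\mathbf t$ unchanged. Lemma 1 now gives (3), together with the description of the stationary points and local minimizers. ∎

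## IV. Convergence Rate and Local Optimality of Block MM

We first determine how descent methods behave on the models $P(t)=t^p$.

**Lemma 3.** *In the setting of Lemma 1, suppose that $F:=f-f(\mathbf X^*)=t^p+\|\boldsymbol\xi\|^2+\Omega$ in an analytic chart $(t,\boldsymbol\xi,\boldsymbol\zeta)$ centered at $\mathbf X^*$, where $t$ is scalar and $p\ge3$. Then every descent method has a nonempty open set of initializations, with $\mathbf X^*$ in its closure, from which*
$$
\|\mathbf X_k-\mathbf X^*\|\asymp k^{-1/(p-2)}. \tag{14}
$$

*Proof.* By Lemma 1, in a small neighborhood $\mathcal N$ of $\mathbf X^*$,
$$
|\partial f|^2\ge c(F-t^p),\qquad|\partial f|\ge c|t|^{p-1}. \tag{15}
$$
Let $U=\{\mathbf X\in\mathcal N:t>0,\ F<\vartheta t^2,\ F<\vartheta'\}$, where first $\vartheta$ and then $\vartheta'$ are chosen small. This open set contains $(t,\mathbf 0,\mathbf 0)$ for small $t>0$, and it shrinks to $\mathbf X^*$ as $\vartheta'\to0$. We show that it is invariant.

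Let $\mathbf X_k\in U$. By (H3), $\mathbf X_{k+1}\in\mathcal N$. By (H1), (H2) and (15), there is $c_0>0$ such that
$$
(1+c_0)F_{k+1}\le F_k+c_0t_{k+1}^p. \tag{16}
$$
Since $t_k>0$, we also have $F_{k+1}\ge-|t_{k+1}-t_k|^p$. As $p>2$ and $\mathcal N$ is small, (H1) gives
$$
|t_{k+1}-t_k|\le C\sqrt{F_k}\le C\sqrt\vartheta\,t_k .
$$
For small $\vartheta$, it follows that $t_{k+1}\ge t_k/2$ and $(t_k/t_{k+1})^p\le1+c_0/2$.

Now $t_{k+1}^p\le F_{k+1}<\vartheta'$, so we may assume $t_{k+1}^{p-2}<\vartheta/2$. Dividing (16) by $t_{k+1}^2$ shows that $\mathbf X_{k+1}\in U$. Dividing it by $t_{k+1}^p$ gives $F_{k+1}/t_{k+1}^p\le\max(F_k/t_k^p,2)$. Thus $F_k\asymp t_k^p$ and $\|\mathbf X_k-\mathbf X^*\|\asymp t_k$ along the sequence.

The second inequality in (15) gives $F_k-F_{k+1}\ge cF_k^{2-2/p}$. Hence $F_k^{-(1-2/p)}$ grows by at least a constant per step, which proves the upper bound.

For the lower bound, let $k$ be large and let $i<k$ be the last index with $t_i>2t_k$. Then $t_i\le4t_k$. By (H1) and the Cauchy–Schwarz inequality,
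$$
t_k\le t_i-t_k\le C\sqrt{kF_i}\le C\sqrt k\,t_k^{p/2},
$$
so $t_k\ge ck^{-1/(p-2)}$. ∎

**Theorem 2.**

*(a) For all $2\le N\le M$ and all $\mathbf y$, every sequence satisfying (H1) and (H2) converges to a stationary point, with error $O(k^{-1/(\bar p-2)})$ for $\bar p=(27M)^{2N}$.*

*(b) Let $N\ge C$ and $M\ge CN^3$. There are an observation, a strict local minimizer $\mathbf X^*$ and an even integer $p\ge(M/N^3)^{cN}$ such that every descent method satisfies (14) from a nonempty open set of initializations.*

*In particular, for large $N$ and $M\ge N^4$, the worst-case rate exponent is $M^{-\Theta(N)}$.*

*Proof.* (a) Sublevel sets are compact, so there is a cluster point $\mathbf X^*$, whose kernel is now arbitrary. By Section II-C, it suffices to prove the gradient inequality with exponent $1-1/\bar p$ near it.

Fix one of the finitely many sign patterns of $\mathbf x$ that occur arbitrarily near $\mathbf X^*$. On the points with this pattern, $f$ equals a polynomial $\tilde f$ in $\mathbf a$ and the nonzero entries of $\mathbf x$. Moreover, $|\partial f|\ge\|\operatorname{grad}\tilde f\|$ there, and $\tilde f(\mathbf X^*)=f(\mathbf X^*)$.

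Any $M-N+1$ consecutive shifts of a nonzero kernel are linearly independent, since multiplication by a nonzero polynomial is injective. We can therefore complete the square in all but at most $N-1$ entries of $\mathbf x$. Denoting these remaining entries by $\mathbf x'$, we obtain
$$
\tilde f-f(\mathbf X^*)=g(\mathbf a,\mathbf x')+\|\boldsymbol\xi\|^2
$$
in an analytic chart. If $\boldsymbol\xi\ne\mathbf 0$ at $\mathbf X^*$, the gradient is bounded away from zero and there is nothing to prove. Otherwise $g$ vanishes at $\mathbf X^*$.

By Cramer's rule, $g$ is a quotient of polynomials of degree at most $2M+4$, with a nonvanishing denominator. The numerator has degree at most two in $\mathbf x'$. In stereographic coordinates for $\mathbf a$, the numerator has degree at most $4M+10\le9M$ in at most $2N-2$ variables. By [12], it satisfies the gradient inequality with exponent $1-1/\bar p$.

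This exponent lies in $(\frac12,1)$, so the inequality is preserved under division by a nonvanishing analytic function and under addition of $\|\boldsymbol\xi\|^2$. This proves (a).

(b) We embed a chain of powers, the classical source of large Łojasiewicz exponents [11]. Take $n=\lfloor cN\rfloor$ and the design
$$
K=n+1,\qquad J_0=\{1,\dots,n\},\qquad u_j=t_j\ \ (1\le j\le n),\qquad v_0=t_1,
$$
with the other forms equal to zero. Then $\rho_j=t_1t_j$ on $\mathcal V$.

Let $q=\lfloor c\sqrt{M/N^3}\rfloor$ and $m=2q+2$, so that Lemma 2 applies. If $M/N^3$ exceeds a suitable constant, then $q\ge(M/N^3)^{1/4}\ge2$. With $t_{n+1}:=0$, put
$$
g_j=t_{j+1}-a_0\rho_j^q,\qquad h=\sum_{j=1}^n\frac{g_j^2}{\prod_{l=1}^m(1+\omega_l\rho_j)}.
$$
The $\omega_l$ are distinct, and they are nonzero because $m$ is even. Since $2q<m$, partial fractions in $\rho_j$ bring $h$ to the form (5). Lemma 2 gives
$$
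\varphi-\varphi(\boldsymbol\delta)\asymp\|\mathbf r\|^2+\|\mathbf a-\bar{\mathbf a}\|^2+\sum_{j=1}^ng_j^2 .
$$

Let $\mathbf v=(\mathbf r,\mathbf a-\bar{\mathbf a},g_1,\dots,g_{n-1})$, so that $(t_1,\mathbf v)$ is a chart. Define $o_1=1$ and $o_{j+1}=q(1+o_j)$. On the curve $\mathbf v=\mathbf 0$, the function $t_j$ ($j\le n$) vanishes to order $o_j$ in $t_1$, and $g_n$ vanishes to order $o_{n+1}$. Therefore
$$
\varphi-\varphi(\boldsymbol\delta)\asymp t_1^p+\|\mathbf v\|^2,\qquad p=2o_{n+1}\ge2q^n .
$$
The splitting lemma and a reparametrization of $t_1$ give $\varphi-\varphi(\boldsymbol\delta)=t^p+\|\boldsymbol\xi\|^2$. Lemmas 1 and 3 finish the proof. ∎

**Corollary 1.**

*(a) Every germ of a real algebraic set is, in an analytic chart, the set of local minimizers of some instance of (1) near some point.*

*(b) For every odd $p\ge3$, there is an instance with $N=O(\log p)$ and $M=O(N^3)$ on which every descent method converges from a nonempty open set, at the rate (14), to a point that is not a local minimizer.*

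*(c) Given $N$, a rational $\mathbf y$ and a rational stationary point of (1) with $\lambda=2$, it is co-NP-hard to decide whether the point is a local minimizer.*

*Proof.* For (a), let $P$ be the sum of the squares of the defining equations. A polynomial has finitely many critical values, so the local minimizers of $P$ near $\mathbf 0$ are exactly its zeros. For (b), compute $P=t^p$ by repeated squaring and apply Lemma 3.

For (c), let $P=\sum_{i,j}B_{ij}t_i^2t_j^2$ with an integer symmetric matrix $\mathbf B$. The origin is a local minimizer if and only if $\mathbf B$ is copositive, which is co-NP-complete to decide [10]. It remains to carry out the construction of Theorem 1 over the rationals in polynomial time.

The design and $h$ have rational coefficients of polynomial bit size, since the interpolation nodes are $O(s)$ small integers. The projector on $\mathcal V$ is rational, and so are the $\boldsymbol\Pi_l$ for $m=2$. The number $\tau$ only has to meet the size conditions of Step 2 of Lemma 2 and make (6) dominate $\tau[h-P]$ on $\{\mathbf t=\mathbf 0\}$. A rational of polynomial bit size does so.

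The only step that may involve irrational numbers is the decomposition of $\frac18\mathbf I-\mathbf E$. For it we use a rational $LDL^T$ factorization. Each pivot $i/j=ij/j^2$ is a sum of polynomially many rational squares, obtained from the binary expansion of $ij$. This increases the number of packets only polynomially and does not affect (6). ∎

**Example 1.** The constants in Theorem 1 are large, but local optimality already fails for $N=2$ and $M=4$. Take
$$
\lambda=10,\qquad\mathbf y=(6,4,7,-2),\qquad\mathbf X^*=\big((1,0),(1,0,2,0)\big).
$$
For $\mathbf a=(\cos\theta,\sin\theta)$, Lemma 1 gives, after rescaling,
$$
\varphi=105-(6\cos\theta+4\sin\theta-5)^2-(7\cos\theta-2\sin\theta-5)^2=100+10\theta^3+O(\theta^4).
$$
Thus $\mathbf X^*$ is not a local minimizer. By Lemma 3, prox-linear block MM converges to it from an open set, with error of order $1/k$.

This example meets the assumptions of [2], with its condition (A2) read as majorization of the cost. Restrict $\mathbf a$ to a short closed arc around $(1,0)$, viewed as a geodesically convex subset of $\mathrm{Gr}(2,1)$, and restrict $\mathbf x$ to a box around $\mathbf x^*$. The feasible set is compact, and the cost is regular because its nonsmooth part depends on one block only.

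The majorants are continuous and agree with the cost to first order. The signal majorant is strongly convex. On the sphere, the kernel majorant has the form $\mathrm{const}-\langle\mathbf v,\mathbf a\rangle$, and for a large proximal weight $\mathbf v$ points nearly along the current kernel. It is then strictly convex along the arc. Both minimizers are therefore unique. Finally, the set $U$ of Lemma 3 can be chosen inside the feasible set, so the restrictions do not change the iterates. Hence Corollary 1 of [2] does not hold as stated.

## V. Conclusions

We have shown that, by the choice of the observation alone, the sparse blind deconvolution cost reproduces the local behavior of any real polynomial. For this application, a convergence theorem for block MM that covers all observations and initializations cannot replace stationarity by local optimality. For descent methods, large $N$ and $M\ge N^4$, it cannot promise a rate exponent better than $M^{-\Theta(N)}$, and an exponent of that order is always achieved. Whether the same universality holds at global minimizers, or for signals of length $M=O(N)$, remains open.
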